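# STREAMS OF SPLIT VARIATIONAL INCLUSIONS WITHOUT INVERSE STRONG MONOTONICITY: THE PRICE OF A SINGLE FORWARD EVALUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tseng-type algorithms for split variational inclusions avoid inverse strong monotonicity by evaluating each forward operator twice. We determine what the second evaluation is worth when $T$ inclusions with a common solution in $\mathbf R^d$ arrive one at a time and cannot be revisited. The forward operators are monotone and Lipschitz, and act in spaces of dimension at most $n$. With two evaluations, the normalized sum of squared residuals is bounded by a constant. With one evaluation, the optimal order for deterministic methods is $T^{1-2/d}$ if $3\le d<n$. We construct a randomized one-evaluation algorithm whose expected sum is $O(d\log(2nT))$, and prove that this is optimal when $d\le n\le T$ and $d^6\le T\le\exp(d^{1/3})$. In infinite dimension, no one-evaluation method has a sublinear worst-case bound.

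**Key Words and Phrases:** Split variational inclusion, monotone operator, splitting method, randomized algorithm, oracle complexity.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 65K15, 68Q25, 90C15.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, joined by a bounded linear operator $\Psi:H_1\to H_2$. Given maximal monotone operators $\Phi,\varphi$ and single-valued monotone operators $\psi,\phi$, the split variational inclusion problem asks for $x\in H_1$ with

$$0\in(\Phi+\psi)(x)\quad\text{and}\quad 0\in(\varphi+\phi)(\Psi x).\tag{1.1}$$

Moudafi [15] treated (1.1) by the iteration

$$x_{k+1}=(I+\gamma\Phi)^{-1}(I-\gamma\psi)\big[x_k-\sigma\Psi^*(I-B)\Psi x_k\big],\qquad B=(I+\gamma\varphi)^{-1}(I-\gamma\phi).\tag{1.2}$$

It evaluates each of $\psi$ and $\phi$ once per step. Its analysis, like that of the inertial version in [18], assumes that both operators are inverse strongly monotone.

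Zhu and Yao [20] weakened this assumption to monotonicity and Lipschitz continuity. They replaced each forward-backward step with a relaxed, self-adaptive form of Tseng's step [17],

$$z=(I+\gamma\Phi)^{-1}(y-\gamma\psi(y)),\qquad y^+=z-\gamma(\psi(z)-\psi(y)),\tag{1.3}$$

which evaluates the same operator at two points.

The Fejér estimate behind either method uses one inclusion at a time. It therefore applies to any sequence of inclusions

$$0\in(\Phi_k+\psi_k)(\Psi_kx),\qquad k=1,2,\dots,\tag{1.4}$$

with a common solution. Problem (1.1) is the case of period two. Other examples are games that change over time while keeping an equilibrium, and random inclusions that must hold almost surely. In such problems an operator may be gone after one evaluation, so that (1.3) is unavailable. Can inverse strong monotonicity still be removed, and at what cost?

For a fixed operator, an old evaluation can replace the second one, as in the method of Malitsky and Tam [13]. For changing operators, earlier work examines particular algorithms. Feng et al. [8] showed that the optimistic gradient method can diverge on periodic bilinear games on which the extragradient method converges. The stochastic extragradient method can diverge when its two evaluations use independent samples [4], and Mishchenko et al. [14] analyzed the version that uses one sample twice.

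Independent samples do suffice for finding a zero of the *mean* operator [11], and the recent complexity bounds in [12, 19] also concern the mean. Without inverse strong monotonicity, however, the mean need not determine the common solutions. It vanishes identically in one of our hard examples.

The purpose of this paper is to answer the question for all algorithms at once. Let $d=\dim H_1$, and let $n$ bound the dimensions of the spaces on which the $\psi_k$ act. The table gives the optimal worst-case total squared residual over $T$ inclusions, as defined in Section 2.

| Operators $\psi_k$ | Evaluations of each | Method | Optimal order |
|---|---|---|---|
| inverse strongly monotone | one | deterministic | $1$ |
| monotone, Lipschitz | two | deterministic | $1$ |
| monotone, Lipschitz | one | deterministic | $T^{1-2/d}$, if $3\le d<n$ |
| monotone, Lipschitz | one | randomized | $d\log T$, if $d\le n\le T$ and $d^6\le T\le e^{d^{1/3}}$ |

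The first two rows follow from known estimates, and the last two are our results. For all $T$ and $n\ge d\ge2$, the randomized value lies between $\min\{T,d\}/8$ and $Cd\log(2nT)$. For independently sampled inclusions, we deduce that one-evaluation methods need $d/\varepsilon^2$ samples, up to a logarithmic factor, where $O(1/\varepsilon^2)$ suffice with two evaluations.

Several tools are borrowed. Our algorithm perturbs its evaluation point, as in bandit optimization [9], where a gap between one and two *function* values is well known [1]. It also takes the mean of a reweighted density, as in [6, 10]. The lower bounds use the resisting oracles of [16] and a variant of the wall function of [3].

## 2. Preliminaries

Throughout, $C$ and $c$ are positive absolute constants whose values may change. We write $\mathrm{Res}^\Phi_\lambda=(I+\lambda\Phi)^{-1}$, $P_K$ for the projection onto a closed convex set $K$, and $t_+=\max\{t,0\}$. An operator $\psi$ is $1$-inverse strongly monotone if $\langle\psi(x)-\psi(y),x-y\rangle\ge\|\psi(x)-\psi(y)\|^2$ for all $x,y$.

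**Definition 2.1.** A *stream* is a sequence of triples $(\Psi_k,\Phi_k,\psi_k)$ such that

(i) $\Psi_k:\mathbf R^d\to\mathbf R^{n_k}$ is linear, with $\|\Psi_k\|\le1$ and $n_k\le n$;

(ii) $\Phi_k$ is maximal monotone, and $\psi_k$ is monotone and $1$-Lipschitz, on $\mathbf R^{n_k}$;

(iii) some $x^*$ with $\|x^*\|\le1$ satisfies (1.4) for all $k$.

Other bounds on the norms and Lipschitz constants reduce to these by scaling. The *residual* of the $k$-th inclusion is

$$r_k(y)=y-\mathrm{Res}^{\Phi_k}_1(y-\psi_k(y)).$$

It is $3$-Lipschitz, vanishes exactly on $(\Phi_k+\psi_k)^{-1}(0)$, and equals $\psi_k$ when $\Phi_k=0$.

**Definition 2.2.** In round $k$, a *$p$-evaluation method* first chooses $x_k\in\mathbf R^d$. It then receives $\Psi_k$ and unlimited access to the resolvents of $\Phi_k$, and evaluates $\psi_k$ at $p$ successively chosen points $y_{k,1},\dots,y_{k,p}$. Each choice is an arbitrary measurable function of everything observed so far and, for a randomized method, of an independent random seed. The *total loss* is

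$$\mathcal L_T=\sum_{k=1}^T\sum_{i=1}^p\Big(\|r_k(y_{k,i})\|^2+\|y_{k,i}-\Psi_kx_k\|^2\Big).$$

The stream is fixed before the method is run.

For example, if $p=1$, $\Psi_k=I$, $\Phi_k=0$ and the method evaluates at $x_k$, then $\mathcal L_T=\sum_{k\le T}\|\psi_k(x_k)\|^2$. Both definitions also make sense with arbitrary Hilbert spaces in place of $\mathbf R^d$ and $\mathbf R^{n_k}$.

**Lemma 2.1.** *Let $\Phi$ be maximal monotone, $0\in(\Phi+\psi)(y^*)$ and $\lambda>0$. For any vectors $m,g$, put $v=\lambda^{-1}\big(m-\mathrm{Res}^\Phi_\lambda(m-\lambda g)\big)$ and $q=g-\psi(y^*)$. Then*

$$\langle v,m-y^*\rangle\ge\lambda\|v\|^2-\lambda\langle q,v\rangle+\langle q,m-y^*\rangle,\tag{2.1}$$

$$\lambda\|v\|\le2\|m-y^*\|+\lambda\|q\|.\tag{2.2}$$

*Proof.* We have $v-g\in\Phi(m-\lambda v)$ and $-\psi(y^*)\in\Phi(y^*)$. Hence $\langle v-q,m-y^*-\lambda v\rangle\ge0$, which is (2.1). Nonexpansiveness of the resolvent gives $\|m-\lambda v-y^*\|\le\|m-y^*-\lambda q\|$, and (2.2) follows. $\square$

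The next lemma restates the estimates of [15, 17, 20] for streams.

**Lemma 2.2.** *In arbitrary Hilbert spaces, a deterministic two-evaluation method achieves $\mathcal L_T\le40$ on every stream. If every $\psi_k$ is $1$-inverse strongly monotone, a deterministic one-evaluation method achieves $\mathcal L_T\le2$.*

*Proof.* Start from $x_1=0$, and write $y=\Psi_kx_k$ and $y^*=\Psi_kx^*$. For the first method, apply (1.3) to $(\Phi_k,\psi_k)$ with $\gamma=1/2$, and set $x_{k+1}=x_k+\Psi_k^*(y^+-y)$. Tseng's inequality, see [20, (3.19)], states that

$$\|y^+-y^*\|^2\le\|y-y^*\|^2-\tfrac34\|y-z\|^2.$$

Since $\|\Psi_k\|\le1$,

$$\|x_{k+1}-x^*\|^2-\|x_k-x^*\|^2\le\|y^+-y^*\|^2-\|y-y^*\|^2\le-\tfrac34\|y-z\|^2.$$

The identity $z=\mathrm{Res}_1^{\Phi_k}(y-\psi_k(y)+(y-z))$ gives $\|r_k(y)\|\le2\|y-z\|$, and so $\|r_k(z)\|\le5\|y-z\|$. The round thus costs at most $30\|y-z\|^2$. Summing proves the first claim.

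For the second method, set $x_{k+1}=x_k-\Psi_k^*r_k(y)$. Inequality (2.1) and inverse strong monotonicity give $\langle r_k(y),y-y^*\rangle\ge\frac34\|r_k(y)\|^2$. Hence $\|x_k-x^*\|^2$ decreases by at least $\frac12\|r_k(y)\|^2$. $\square$

The order of these bounds is optimal. If $\psi_1(y)=y-x^*$ and $x^*$ is a unit vector with random sign, the first evaluation already costs at least $1$ on average.

We shall use the following consequence of Borell's lemma [2]. There is an absolute constant $C_0\ge1$ such that every centered affine function $X$ of a random vector with log-concave density satisfies

$$\mathbb EX^4\le C_0(\mathbb EX^2)^2.\tag{2.3}$$

**Lemma 2.3.** *There is an absolute constant $\kappa\in(0,1)$ such that the function*

$$F(t)=\frac{1+\kappa}{1+\kappa e^{-t}}$$

*satisfies $\mathbb EF(X)\le1$ for every centered, square integrable $X$ obeying (2.3).*

*Proof.* Let $s^2=\mathbb EX^2>0$. Hölder's inequality gives $\mathbb E(-X)_+=\frac12\mathbb E|X|\ge s/(2\sqrt{C_0})$. By the Paley–Zygmund inequality, $\mathbb P(X\le-c_0s)\ge c_0$, where $c_0=1/(16C_0)$. Put

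$$b=\log(1+2/c_0),\qquad B=\sqrt{C_0}\,b/c_0,\qquad c_1=e^{-B}/14.$$

Choose $\kappa\le e^{-B}/2$ so small that $c_1t^2(t^2/B^2-1)\ge|t|$ for $t\le\log\kappa$. We must show that $\mathbb EG(X)\le0$, where

$$G(t)=\frac{F(t)-1}{\kappa}=\frac{1-e^{-t}}{1+\kappa e^{-t}}.$$

Suppose that $s\ge b/c_0$. The function $G$ is increasing, $G\le1$ and $G(-b)\le-1/c_0$. Since $\mathbb P(X\le-b)\ge c_0$, the claim follows.

Suppose that $s<b/c_0$, so that $\mathbb EX^4\le B^2s^2$. It suffices to prove

$$G(t)\le\frac t{1+\kappa}-c_1t^2+\frac{c_1t^4}{B^2}\qquad(t\in\mathbf R).\tag{2.4}$$

We have $G(0)=0$, $G'(0)=1/(1+\kappa)$ and

$$G''(t)=-\frac{(1+\kappa)e^{-t}(1-\kappa e^{-t})}{(1+\kappa e^{-t})^3}.$$

On $[-B,B]$ we have $G''\le-2c_1$, which gives (2.4). For $|t|>B$ with $t\ge\log\kappa$, it follows from the concavity of $G$ on $[\log\kappa,\infty)$. For $t<\log\kappa$, the left side of (2.4) is negative and the right side is nonnegative. $\square$

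The last lemma combines standard facts on mutual information $I$ and relative entropy $\mathrm{KL}$; see [7].

**Lemma 2.4.** *Let $a$ be uniform on $\{\pm D^{-1/2}\}^D$, and let $a^{(i)}$ be $a$ with its $i$-th sign changed. Let $Y$ have conditional law $Q_a$ given $a$. Suppose that an event $\mathcal E$ determined by $(a,Y)$ has probability at most $\delta<1$ when $a$ is replaced by an independent copy. Then*

$$\mathbb P(\mathcal E)\,\log(1/\delta)\le\log2+\sum_{i=1}^D\mathbb E\,\mathrm{KL}(Q_a\|Q_{a^{(i)}}).$$

*Proof.* Data processing gives $\mathbb P(\mathcal E)\log(1/\delta)\le\log2+I(a;Y)$. By the chain rule and independence of the coordinates, $I(a;Y)\le\sum_iI(a_i;Y\mid(a_l)_{l\ne i})$. The $i$-th term equals $\mathbb E\,\mathrm{KL}\big(Q_a\|\frac12(Q_a+Q_{a^{(i)}})\big)$, and convexity of $\mathrm{KL}$ finishes the proof. $\square$

## 3. Main results

Let $F$ and $\kappa$ be as in Lemma 2.3. Set

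$$\theta=\frac{\kappa}{32(1+\kappa)},\qquad\sigma_k=\frac1{2n^2k^2}.$$

We first give a randomized one-evaluation method.

**Algorithm 3.1.** Let $\pi_1$ be the uniform probability density on the ball of radius $2$ about the origin of $\mathbf R^d$. Set $k=1$.

Step 1. Put $x_k=\int x\,\pi_k(x)\,dx$ and $m_k=\Psi_kx_k$. Draw a standard Gaussian vector $\xi_k\in\mathbf R^{n_k}$, and evaluate

$$g_k=\psi_k(y_k),\qquad\text{where } y_k=m_k+\sigma_k\xi_k.$$

Step 2. Compute

$$h_k=m_k-\mathrm{Res}_1^{\Phi_k}(m_k-g_k),\qquad v_k=\sigma_k^{-2}\big(m_k-\mathrm{Res}_{\sigma_k^2}^{\Phi_k}(m_k-\sigma_k^2g_k)\big),$$

$$W_k=(-\langle h_k,\xi_k\rangle)_+,\qquad b_k=\Psi_k^*\Big(h_k+\frac{2W_k}{\sigma_k}v_k\Big).$$

Step 3. Let $\pi_{k+1}$ be the probability density proportional to

$$\pi_k(x)\,F\big(\theta\langle b_k,x_k-x\rangle\big).$$

Increase $k$ by one and go to Step 1.

**Remark 3.1.** The second term of $b_k$ takes the place of Tseng's correction. The weight $W_k$ selects the perturbations that point towards the place where (1.3) would make its second evaluation. The vector $b_k$ may be very long, but its product with $x_k-x^*$ is well controlled from below. Because $F$ is increasing and obeys Lemma 2.3, this one-sided control is enough. We count only evaluations, and make no claim about the cost of computing $x_k$.

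**Theorem 3.1.** *For every stream and every $T\ge1$, Algorithm 3.1 satisfies*

$$\mathbb E\sum_{k=1}^T\|r_k(\Psi_kx_k)\|^2\le Cd\log(2nT)\qquad\text{and}\qquad\mathbb E\mathcal L_T\le Cd\log(2nT).$$

*Proof.* Fix $k\le T$ and omit this index where possible. Put

$$y^*=\Psi x^*,\quad\bar h=r(m),\quad q=g-\psi(y^*),\quad\bar q=\psi(m)-\psi(y^*),\quad\bar W=(-\langle\bar h,\xi\rangle)_+.$$

The vectors $\bar h$ and $\bar q$ do not depend on $\xi$. Since $\|m-y^*\|\le3$, we have

$$\|\bar q\|\le3,\quad\|\bar h\|\le9,\quad\|q-\bar q\|\le\sigma\|\xi\|,\quad\|h-\bar h\|\le\sigma\|\xi\|,\quad|W-\bar W|\le\sigma\|\xi\|^2.\tag{3.1}$$

Apply (2.1) with $\lambda=1$ and with $\psi(m)$ in place of $g$. As $\langle\bar q,m-y^*\rangle\ge0$, we get

$$\langle\bar h,m-y^*\rangle+\langle\bar q,\bar h\rangle\ge\|\bar h\|^2.\tag{3.2}$$

Next apply (2.1) with $\lambda=\sigma^2$. Monotonicity of $\psi$ gives $\langle q,m+\sigma\xi-y^*\rangle\ge0$, and hence

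$$\sigma^{-1}\langle v,m-y^*\rangle\ge-\langle q,\xi\rangle-\tfrac\sigma4\|q\|^2.\tag{3.3}$$

Define

$$Z_k=\langle\bar h,m-y^*\rangle-2\bar W\langle\bar q,\xi\rangle.$$

Multiplying (3.3) by $2W\ge0$ and using (3.1), we obtain

$$\langle b_k,x_k-x^*\rangle\ge\langle h,m-y^*\rangle-2W\langle q,\xi\rangle-\tfrac\sigma2W\|q\|^2\ge Z_k-C\sigma(1+\|\xi\|)^4.$$

By (2.2) and (3.1), $\|b_k\|\le C\sigma^{-3}(1+\|\xi\|)^3$. Since $\sigma_T\le\sigma_k$, it follows that

$$\langle b_k,x_k-x\rangle\ge Z_k-\varepsilon_k\quad\text{whenever }\|x-x^*\|\le\sigma_T^4,\tag{3.4}$$

where $\varepsilon_k=C\sigma_k(1+\|\xi_k\|)^4$. Note that $\mathbb E\varepsilon_k\le C/k^2$.

Let $\mathbb E_k$ denote expectation over $\xi_k$, given the past. Gaussian symmetry gives $\mathbb E_k[\bar W\xi]=-\bar h/2$ and

$$\mathbb E_k\big[\bar W^2\langle\bar q,\xi\rangle^2\big]=\tfrac12\mathbb E_k\big[\langle\bar h,\xi\rangle^2\langle\bar q,\xi\rangle^2\big]\le\tfrac32\|\bar h\|^2\|\bar q\|^2.$$

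Together with (3.2), this yields

$$\mathbb E_kZ_k\ge\|\bar h\|^2,\qquad\mathbb E_kZ_k^2\le126\|\bar h\|^2.$$

The function $\Lambda=\log F$ satisfies $\Lambda(0)=0$, $\Lambda'(0)=32\theta$, $0<\Lambda'<1$ and $-\frac14\le\Lambda''<0$. Therefore

$$\begin{aligned}\mathbb E_k\Lambda\big(\theta(Z_k-\varepsilon_k)\big)&\ge32\theta^2\,\mathbb E_kZ_k-\tfrac18\theta^2\,\mathbb E_kZ_k^2-\theta\,\mathbb E_k\varepsilon_k\\&\ge16\theta^2\|r_k(m_k)\|^2-C/k^2.\end{aligned}\tag{3.5}$$

Since $\Lambda$ is concave, every $\pi_k$ is log-concave. Under $\pi_k$, the affine function $x\mapsto\theta\langle b_k,x_k-x\rangle$ is centered. By (2.3) and Lemma 2.3, the normalizing integral in Step 3 is at most $1$. Thus

$$\pi_{T+1}(x)\ge\pi_1(x)\prod_{k=1}^TF\big(\theta\langle b_k,x_k-x\rangle\big).$$

Integrate over the ball in (3.4), whose $\pi_1$-measure is $(\sigma_T^4/2)^d$. For every realization of the $\xi_k$, we get

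$$\sum_{k=1}^T\Lambda\big(\theta(Z_k-\varepsilon_k)\big)\le d\log(2/\sigma_T^4)\le Cd\log(2nT).$$

Taking expectations and using (3.5) proves the first bound. The second follows from $\|r_k(y_k)\|\le\|r_k(m_k)\|+3\sigma_k\|\xi_k\|$ and $\sum_kn\sigma_k^2\le1$. $\square$

We turn to lower bounds. In the next two theorems $\Psi_k=I$ and $\Phi_k=0$, so the resolvents carry no information. In both proofs we draw the stream at random and treat a deterministic method. Averaging over the seed then gives, for each randomized method, a fixed hard instance.

**Theorem 3.2.** *Let $n\ge d\ge2$ and $T\ge1$, and consider any randomized one-evaluation method.*

(i) *There is a stream of affine operators on which $\mathbb E\mathcal L_T\ge\frac12\min\{T,\lfloor d/2\rfloor\}$.*

(ii) *Suppose that the method outputs a point $\hat x$ after $T$ rounds. There is a distribution of affine, monotone, $1$-Lipschitz operators with a common zero in the unit ball such that independent samples $\psi_1,\dots,\psi_{T+1}$ satisfy*

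$$\mathbb E\|\psi_{T+1}(\hat x)\|^2\ge\tfrac1{16}\min\{1,d/T\}.$$

*Proof.* Work in $\mathbf R^{d'}$, where $d'=2\lfloor d/2\rfloor$; the operators ignore any remaining coordinate. Let $x^*$ be uniform on the unit sphere. Put $\psi_k(y)=S_k(y-x^*)$, where the $S_k$ are independent Haar-random conjugates of a fixed skew-symmetric orthogonal matrix. Given $y$ and $x^*$, the answer has the law of $\|y-x^*\|\,\chi/\|\chi\|$, where $\chi$ is a standard Gaussian vector in $(y-x^*)^\perp$.

We claim that any point $\hat x$ computed from $t$ answers satisfies

$$\mathbb E\|\hat x-x^*\|^2\ge1-2t/d'.\tag{3.6}$$

Assume that $2t<d'$. We reveal extra information so as to maintain the following state: a subspace $E$ and the vector $P_Ex^*$ are known, and $w=P_{E^\perp}x^*$ is conditionally uniform on a sphere of $E^\perp$. Initially $E=\{0\}$. Each query $y$ is processed in two stages, and $D$ denotes $\dim E^\perp$ at the start of a stage.

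First enlarge $E$ by one dimension so that it contains $y$, and reveal the new coordinate of $x^*$. This multiplies $\mathbb E\|w\|^2$ by $1-1/D$, and $\|y-x^*\|$ becomes known.

Then reveal $\chi$, enlarge $E$ by $\chi'=P_{E^\perp}\chi$, and reveal the new coordinate of $x^*$. Before this stage, the conditional law of $(w,\chi)$ is invariant under the orthogonal group of $E^\perp$. After it, the law of the remaining part of $w$ is invariant under the stabilizer of $\chi'$, so the state is maintained.

The components of $\chi'$ orthogonal to $w$ are $D-1$ independent standard normal variables. Its component along $w$ is an independent centered normal variable of variance at most $1$. The expected squared cosine between $\chi'$ and $w$ is therefore at most $1/D$. Hence the second stage multiplies $\mathbb E\|w\|^2$ by at least $1-1/D$.

After $2t$ stages the product of these factors is $1-2t/d'$. Since $w$ is conditionally centered, (3.6) follows. As $\|\psi_k(y)\|=\|y-x^*\|$, we obtain $\mathbb E\mathcal L_T\ge\sum_{k\le T}(1-2(k-1)/d')_+$, which proves (i).

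For (ii), keep each operator independently with probability $\eta=\min\{1,d'/(4T)\}$, and replace it by zero otherwise. Conditioning on these choices and using (3.6), we get

$$\mathbb E\|\psi_{T+1}(\hat x)\|^2\ge\eta(1-2\eta T/d')\ge\eta/2.\qquad\square$$

The next theorem shows that the logarithm in Theorem 3.1 is also necessary.

**Theorem 3.3.** *Let $n\ge d\ge2$ and $d^6\le T\le\exp(d^{1/3})$. For every randomized one-evaluation method, there is a stream with $\Psi_k=I$ and $\Phi_k=0$ on which*

$$\mathbb E\mathcal L_T\ge c\,d\log T.$$

The stream mixes two kinds of operators. Frequent *walls* penalize exploration while revealing nothing new. Rare *rotations* cause a loss of constant size. To a method that does not explore, each rotation reveals one digit of one half of $x^*$, and almost nothing about the other half.

*Proof.* For bounded $d$, the horizon $T$ is bounded too, and Theorem 3.2 suffices. We may therefore assume that $d$ is large. All $o(\cdot)$ estimates refer to $d\to\infty$, uniformly in the admissible $T$. We construct $3$-Lipschitz operators with a common zero of norm at most $2$. Replacing $\psi$ by $\psi(2\,\cdot)/6$ restores the normalization and divides the squared answers by $36$.

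*Part 1. The stream.* Let $D=2\lfloor d/4\rfloor$. We work in $U\oplus V\subset\mathbf R^d$, where $U$ and $V$ are copies of $\mathbf R^D$, and ignore the remaining coordinates. Queries are written $y=(u,v)$, and $e_1,\dots,e_D$ is the standard basis of $U$. Put

$$J=\Big\lfloor\frac{\log T}{20\log4}\Big\rfloor,\qquad N=\frac{JD}2,\qquad m=\lfloor T/N\rfloor,$$

$$\mu_\ell=\frac{4^{-\ell}}D,\qquad\rho_\ell=3\mu_\ell\sqrt{\log T},\qquad\nu_\ell=\frac{\mu_\ell}{\log D}\qquad(1\le\ell\le J).$$

Draw the following objects independently:

- a vector $a\in V$, uniform on $\{\pm D^{-1/2}\}^D$;
- uniform signs $s_{\ell,i}$ for $\ell\le J$ and $i\le D$, called *digits*;
- for each level $\ell$, a uniformly random ordered list of $D/2$ distinct indices in $\{1,\dots,D\}$;
- for each $j\le N$, a time $\tau_j$ uniform on $\{1,\dots,m\}$, a centered normal variable $\alpha_j$ of variance $D^{-1/2}$, and a standard Gaussian vector $\zeta_j\in V$.

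Concatenating the lists in order of level gives pairs $(\ell_j,i_j)$, $j=1,\dots,N$. The common zero will be

$$x^*=(u^*,-a),\qquad u^*=\sum_{\ell,i}\mu_\ell s_{\ell,i}e_i.$$

Divide the first $Nm$ rounds into $N$ blocks of length $m$. In block $j$, write $\mu,\rho,\nu$ for the parameters of level $\ell_j$. Call a digit *old* if its level is below $\ell_j$, or if its position is $(\ell_{j'},i_{j'})$ for some $j'<j$. Let $\hat u_j$ be the part of the sum defining $u^*$ that comes from the old digits.

Let $B_j\subset U$ be the closed ball with center $\hat u_j$ and radius $\rho$, let $K_j=\mathrm{conv}(B_j\cup\{u^*\})$, and let $B_V$ be the unit ball of $V$. Before time $\tau_j$ of the block, the operator is the wall

$$\psi(u,v)=(u-P_{K_j}u,\;v-P_{B_V}v).\tag{3.7}$$

To define the operator at time $\tau_j$, put

$$f_j=-s_{\ell_j,i_j}e_{i_j},\quad c_j=\langle f_j,\hat u_j-u^*\rangle,\quad\lambda_j=\min\{e^{\alpha_j},2\},\quad w_j=\nu\zeta_j+\lambda_jc_ja.$$

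The later levels contribute at most $\mu/3$ to each coordinate, so $2\mu/3\le c_j\le4\mu/3$. The operator at time $\tau_j$ is the rotation

$$\psi(y)=\lambda_j\big(\langle a,y-x^*\rangle f_j-\langle f_j,y-x^*\rangle a\big)+\min\Big\{1,\frac{\langle w_j,y-x^*\rangle}{\|w_j\|^2}\Big\}w_j.\tag{3.8}$$

In all other rounds the operator is zero.

The wall is monotone and $1$-Lipschitz. The first term of (3.8) has a skew linear part of norm at most $2$, and the second term is monotone and $1$-Lipschitz. All these operators vanish at $x^*$.

*Part 2. An ideal run.* Call a query in block $j$ *near* if $\|u-\hat u_j\|\le2\rho$ and $\|v\|\le2$, and *far* otherwise. In the ideal run, the method receives the following answers in place of the true ones.

- At a wall, it receives $(u-P_{B_j}u,\;v-P_{B_V}v)$.
- At a rotation with a near query, it receives
$$Y_j=e^{\alpha_j}q_jf_j+\nu\zeta_j-e^{\alpha_j}\Delta_ja,\tag{3.9}$$
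where $q_j=\max\{1+\langle a,v\rangle,\frac12\}$ and $\Delta_j=\langle f_j,u-\hat u_j\rangle$.
- At a rotation with a far query, it receives $Y_j=0$. In the remaining rounds it also receives $0$.

Let $\mathcal F_j$ be generated by $a$, all the variables $\tau,\alpha,\zeta$, the indices $i_{j'}$ with $j'<j$, and the digits that are old in block $j$. The ideal queries of block $j$, up to and including time $\tau_j$, are $\mathcal F_j$-measurable. Given $\mathcal F_j$, the other digits are independent uniform signs, and $i_j$ is uniform on at least $D/2$ indices. In particular,

$$\mathbb E\big[\Delta_j^2\,\mathbf 1_{\rm near}\big]\le\frac{(2\rho)^2}{D/2}=\frac{72\mu^2\log T}D.\tag{3.10}$$

*Part 3. Four unlikely events.* Each of the following events refers to the ideal run.

Let $\mathcal E_1$ be the event that some wall query satisfies $\langle u-\hat u_j,u^*-\hat u_j\rangle>\rho\|u-\hat u_j\|$. Condition on $\mathcal F_j$ and use $\sum_{\ell\ge\ell_j}\mu_\ell^2\le16\mu^2/15$. Hoeffding's inequality bounds the probability for a given round by $\exp(-15\rho^2/(32\mu^2))\le T^{-4}$. Hence $\mathbb P(\mathcal E_1)=o(1)$.

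Let $\mathcal E_2$ be the event that, for some $j$, we have $|\alpha_j|>\log2$, or $\|\zeta_j\|^2>2D$, or the $j$-th rotation query is near and $|\langle\zeta_j,v+a\rangle|>(\log D)/20$. The vector $\zeta_j$ is independent of $a$ and of this query, and $\|v+a\|\le3$ for a near query. Since $N\le D^2$, Gaussian tail bounds give $\mathbb P(\mathcal E_2)\le CNe^{-c\log^2D}=o(1)$.

Let $M=N/\rho_J^2$. Let $\mathcal E_3$ be the event that some rotation query is far and is preceded in its block by at most $M$ far wall queries. Consider the $m$ queries that the method would make in block $j$ if it received ideal wall answers throughout that block. They are independent of $\tau_j$. For the event to occur in this block, $\tau_j$ must be one of their first $\lfloor M\rfloor+1$ far positions. Since $\rho_J^2\ge D^{-2}T^{-1/10}$ and $D^5\le T^{5/6}$,

$$\mathbb P(\mathcal E_3)\le\frac{N(M+1)}m\le\frac{CN^3}{T\rho_J^2}\le CT^{-1/15}\log^3T=o(1).$$

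Let $\mathcal E_4$ be the event that some near rotation query has $\langle a,v\rangle<-1/2$. We apply Lemma 2.4, letting $Y$ consist of all digits, indices and times, followed by $Y_1,\dots,Y_N$. The digits, indices and times are independent of $a$. Together with $Y_1,\dots,Y_{j-1}$, they determine the $j$-th rotation query. By Hoeffding's inequality we may take $\delta=Ne^{-D/32}$.

We bound the relative entropies by the chain rule. Far queries contribute nothing. At a near query, observing (3.9) is equivalent to observing first

$$A_j=\alpha_j+\log q_j,$$

and then a Gaussian vector with mean $-e^{A_j}\Delta_ja/q_j$ and covariance $\nu^2I$. Let $q_j'$ be the value of $q_j$ at the same query when $a$ is replaced by $a^{(i)}$. Then $|q_j-q_j'|\le2|v_i|/\sqrt D$ and $q_j,q_j'\ge\frac12$. Therefore

$$|\log q_j-\log q_j'|\le\frac{4|v_i|}{\sqrt D},\qquad e^{A_j}\Big\|\frac a{q_j}-\frac{a^{(i)}}{q_j'}\Big\|\le e^{\alpha_j}\frac{2+4|v_i|}{\sqrt D}\le\frac{10e^{\alpha_j}}{\sqrt D}.$$

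Two Gaussian laws with covariance $s^2I$ and means at distance $t$ have relative entropy $t^2/(2s^2)$. As $\mathbb Ee^{2\alpha_j}\le2$, this answer contributes at most

$$\frac{8v_i^2}{\sqrt D}+\frac{100\Delta_j^2}{D\nu^2}.$$

Sum over $i$ and $j$, and use (3.10) and $\log T\le d^{1/3}$. This gives

$$\sum_i\mathbb E\,\mathrm{KL}(Q_a\|Q_{a^{(i)}})\le CN\Big(\frac1{\sqrt D}+\frac{\log T\,\log^2D}D\Big)=o(D).$$

Lemma 2.4 now yields $\mathbb P(\mathcal E_4)=o(1)$.

*Part 4. The true run.* With probability at least $1/2$, none of the four events occurs. Assume this.

At each wall query, exclusion of $\mathcal E_1$ gives $\langle u-P_{B_j}u,u^*-P_{B_j}u\rangle\le0$. Hence $P_{K_j}u=P_{B_j}u$, and (3.7) equals the ideal answer.

At each near rotation query, exclusion of $\mathcal E_2$ and $\mathcal E_4$ gives $\lambda_j=e^{\alpha_j}\in[\frac12,2]$ and $\langle a,y-x^*\rangle=q_j\ge\frac12$. Using $\mu\le1/D$, we also get

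$$\langle w_j,y-x^*\rangle\ge-\frac\mu{20}+\frac\mu6>\frac\mu{10},\qquad\|w_j\|^2\le4D\nu^2+15\mu^2\le\frac\mu{10}.$$

The minimum in (3.8) therefore equals $1$. Since $\langle f_j,y-x^*\rangle=\Delta_j+c_j$, the true answer (3.8) equals the ideal answer (3.9). Its component in $U$ has squared norm at least $1/16$.

Thus the two runs coincide until the first far rotation query. If there is no such query, the rotations cost at least $N/16$. If there is one, exclusion of $\mathcal E_3$ shows that more than $M$ far wall queries precede it. Each costs at least $\min\{\rho_J^2,1\}=\rho_J^2$, for a total of at least $N$. The expected loss is therefore at least $N/32\ge c\,d\log T$. $\square$

Finally, we show that the randomization in Algorithm 3.1 is essential.

**Theorem 3.4.** *Let $3\le d<n$ and $T\ge1$. Every deterministic one-evaluation method has $\mathcal L_T\ge\frac14T^{1-2/d}$ on some stream of affine operators. Conversely, some deterministic one-evaluation method has $\mathcal L_T\le432\,T^{1-2/d}$ on every stream.*

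*Proof.* Take $\Phi_k=0$, $\Psi_kx=(x,0)\in\mathbf R^{d+1}$ and $\varepsilon=\frac12T^{-1/d}$. Answer each query $y_k$ by $g_k=\pm\varepsilon e_{d+1}$, with the sign chosen so that $\langle g_k,y_k\rangle\ge0$.

By comparison of volumes, $T$ balls of radius $\varepsilon$ do not cover the unit ball of $\mathbf R^d$. So there is $x^*$ in that ball such that $y^*=(x^*,0)$ is at distance at least $\varepsilon$ from all $T$ queries. Then

$$\langle g_k,y_k-y^*\rangle\ge0,\qquad\|g_k\|\le\|y_k-y^*\|.$$

On a plane containing $g_k$ and $y_k-y^*$, a rotation through an angle of at most $\pi/2$, multiplied by a factor in $(0,1]$, sends $y_k-y^*$ to $g_k$. Extend this map by zero on the orthogonal complement, and call it $A_k$. The operators $\psi_k(y)=A_k(y-y^*)$ define a stream that reproduces all the answers. Its loss is at least $T\varepsilon^2$.

For the converse, choose $x_k$ in the unit ball so that

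$$\|x_k-x_j\|\ge\tfrac13\|r_j(\Psi_jx_j)\|\qquad\text{for all }j<k,$$

and evaluate at $\Psi_kx_k$. The admissible set is compact and contains $x^*$, so we may take its lexicographically least point.

All residuals have norm at most $6$. For $0<t\le6$, the points $x_k$ whose residual has norm at least $t$ are $t/3$-separated. Their number is therefore at most $(1+6/t)^d\le(12/t)^d$. Thus the $i$-th largest residual norm is at most $12\,i^{-1/d}$, and

$$\mathcal L_T\le144\sum_{i\le T}i^{-2/d}\le432\,T^{1-2/d}.\qquad\square$$

We record two consequences. The first concerns infinite-dimensional spaces, which the algorithms of [15, 20] allow.

**Corollary 3.1.** *Let $H_1$ be an infinite-dimensional Hilbert space. For every $T$ and every randomized one-evaluation method, there is a stream with $\Psi_k=I$, $\Phi_k=0$ and affine $\psi_k$ on which $\mathbb E\mathcal L_T\ge T/2$. Two evaluations give $\mathcal L_T\le40$ on every stream.*

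*Proof.* Apply Theorem 3.2(i) in a subspace of dimension $2T$, composing the operators with the projection onto it. The second assertion is Lemma 2.2. $\square$

For the second consequence, let the triples $(\Psi_k,\Phi_k,\psi_k)$ be independent copies of a measurable random triple $(\Psi,\Phi,\psi)$ with residual $r$. Suppose that Definition 2.1 holds almost surely with a fixed $x^*$. Following the expected residual approach of [5], put $\mathcal R(x)=\mathbb E\|r(\Psi x)\|^2$.

**Corollary 3.2.** *Let $n\ge d\ge2$. For outputs $\hat x$ of randomized one-evaluation methods that use $T$ samples,*

$$\frac1{16}\min\Big\{1,\frac dT\Big\}\le\inf_{\rm methods}\ \sup_{\rm distributions}\mathbb E\,\mathcal R(\hat x)\le\frac{Cd\log(2nT)}T.$$

*With two evaluations per sample, $\mathbb E\,\mathcal R(\hat x)\le40/T$ is attainable in every dimension.*

*Proof.* The lower bound is Theorem 3.2(ii). For the upper bounds, choose $\hat x$ uniformly from $x_1,\dots,x_T$. Since $x_k$ is independent of the $k$-th sample, $\mathbb E\,\mathcal R(x_k)=\mathbb E\|r_k(\Psi_kx_k)\|^2$. Now apply Theorem 3.1 or Lemma 2.2. $\square$

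## 4. Conclusions

For streams of split variational inclusions with monotone Lipschitz forward operators, the second evaluation used by Zhu and Yao is necessary for any sublinear bound that is independent of the dimension. In finite dimension, randomization can replace it at a total loss of $O(d\log(2nT))$. This bound is optimal when $d\le n\le T$ and $d^6\le T\le\exp(d^{1/3})$. Deterministic one-evaluation methods incur a loss of order $T^{1-2/d}$ when $3\le d<n$.

These lower bounds concern operators that cannot be revisited, and do not apply to one fixed pair as in (1.1). A logarithmic gap remains outside the stated range of parameters, and in Corollary 3.2.
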